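# Optimal estimation of the volume polynomial of a set with positive reach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$ be a compact set whose reach is at least a known $R>0$. The volume of its $r$-parallel set is a polynomial for $r<R$, and the coefficients are, up to constants, the intrinsic volumes $\Phi_k(S)$. We estimate them from $n$ independent observations of an unknown distribution with support $S$, which gives mass at least $\delta t^D$ to every ball of radius $t\le1$ centred in $S$. The set may have corners and any dimension, and the distribution need not have a density.

For supports in the unit ball and small fixed $\delta$, we prove that the minimax mean absolute error for $\Phi_k(S)$ has exact order $(n\log n)^{-2/(2D-k+1)}$ when $2\le k\le\min(d,D)$, and $n^{-1/D}$ when $k=1$. The rate previously available in this model was $(\log n/n)^{1/D}$ for all coefficients. For $D=d\ge3$, the optimal rate for the boundary measure is $(n\log n)^{-2/(d+2)}$. The estimators replace the empirical volume function by weighted sums over $k$-dimensional Delaunay faces, followed by an extrapolation in the sample size.

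**Keywords:** Set estimation; polynomial volume; intrinsic volumes; positive reach; minimax rates

## 1 Introduction

### Background. Volume polynomials in set estimation

Federer (1959) proved that a compact set $S\subset\mathbb R^d$ with $\operatorname{reach}(S)\ge R$ satisfies

$$V(r):=\mu(B(S,r))=\sum_{k=0}^d\omega_{d-k}\Phi_k(S)\,r^{d-k},\qquad 0\le r<R. \tag{1}$$

Here $\Phi_d(S)$ is the volume, $2\Phi_{d-1}(S)$ is the boundary measure $L(S)$ (the outer Minkowski content), and $\Phi_0(S)$ is the Euler characteristic. The other coefficients are total curvatures. The formula covers convex sets, smooth domains and smooth submanifolds, as well as many non-convex sets with edges and corners.

Cuevas and Pateiro-López (2018) turned (1) into a statistical method. Given a sample $\mathcal X_n$, they fit a polynomial to $V_n(r)=\mu(B(\mathcal X_n,r))$. They prove that the fitted coefficients are consistent for any sampling distribution with support $S$, and they leave the convergence rates as a main open question. We determine the best rates that any method can attain on Federer's class when the sampling distribution is unknown and standard.

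### Notation

We write $\mu$ for Lebesgue measure, $\omega_j$ for the volume of the unit ball in $\mathbb R^j$, $d_H$ for the Hausdorff distance and $B(S,r)=\{x:d(x,S)\le r\}$. In an $m$-dimensional flat, $|A|$ is the $m$-dimensional volume of $A$, equal to 1 for a point when $m=0$. Integrals over polyhedra are taken in their own dimension.

The condition $\operatorname{reach}(S)\ge R$ means that each $x$ with $d(x,S)<R$ has a unique nearest point $\xi(x)\in S$. By Federer (1959, Th. 4.8),

$$\langle x-\xi(x),\,y-\xi(x)\rangle\le\frac{d(x,S)}{2R}\|y-\xi(x)\|^2,\qquad y\in S. \tag{2}$$

Moreover, all points of the ray from $\xi(x)$ through $x$ at distance less than $R$ from $\xi(x)$ project onto $\xi(x)$.

Positive constants $c,C$ may change from line to line. They depend only on $d,D,\delta,R$ and the kernel $W$ of Section 2.

### The problem and its solution

Fix $R\in(0,1]$, $\delta>0$ and a real number $D\ge1$. Let $\mathcal P$ be the class of distributions $P$ whose support $S$ lies in $B(0,1)$, has reach at least $R$, and satisfies the standardness condition

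$$P(B(y,t))\ge\delta t^D,\qquad y\in S,\ 0<t\le1. \tag{3}$$

We observe an iid sample $\mathcal X_n=\{X_1,\dots,X_n\}$ from $P$. The usual case is $D=d$, with a density bounded below on a set without cusps. Smaller values of $D$ describe lower-dimensional supports, and larger ones allow vanishing densities.

Throughout, $k$ is an integer with $1\le k\le\min(d,D)$, and

$$\alpha=\frac{2}{2D-k+1}.$$

Nothing is lost by the restriction $k\le D$, since (3) gives $V(r)\le Cr^{d-D}$ and hence $\Phi_k(S)=0$ for $k>D$. Theorems 1–3 show that, for $\delta\le\delta_0(d,D)$ and $n\to\infty$,

$$\inf_{\hat\Phi}\sup_{P\in\mathcal P}E|\hat\Phi-\Phi_k(S)|\asymp
\begin{cases}(n\log n)^{-\alpha},&k\ge2,\\ n^{-1/D},&k=1.\end{cases} \tag{4}$$

For $D=d=3$, the optimal rates are therefore $(n\log n)^{-1/2}$ for the volume, $(n\log n)^{-2/5}$ for the surface area and $n^{-1/3}$ for the total mean curvature. The rates do not depend on the ambient dimension. They are unchanged if $S$ is known to be convex.

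### A short review of earlier work

Under polynomial volume and standardness, Cholaquidis, Cuevas and Moreno (2024) obtained the almost sure rate $(\log n/n)^{1/D}$ for all the fitted coefficients. Their bound is linear in $d_H(\mathcal X_n,S)$. So is the bound of Cohen-Steiner and Commaret (2024) for sets with positive reach. Related Voronoi-based methods are studied by Chazal, Cohen-Steiner and Mérigot (2010) and by Hug, Kiderlen and Svane (2017). The exponent in (4) is strictly better than $1/D$ for every $k\ge2$.

Faster rates are known under stronger assumptions. For smooth boundaries with a two-sided rolling condition, Aaron, Cholaquidis and Fraiman (2022) estimate the boundary measure at rate $(\log n/n)^{2/(d+1)}$; see also Arias-Castro and Rodríguez-Casal (2017). For *uniform* samples, the minimax rate for the volume is $n^{-(d+3)/(2d+2)}$ under convexity (Baldin and Reiß, 2016) or two-sided rolling (Arias-Castro, Pateiro-López and Rodríguez-Casal, 2019). Brunel (2018) points out that optimality for the other intrinsic volumes is unknown even for convex bodies. Result (4) settles the version of that question with an unknown standard distribution.

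Several of our tools come from other areas. The statistics below are integrals against the Hessian measures of a convex function (Colesanti and Hug, 2000). Their analysis adapts the wet part of Bárány and Larman (1988) and the sampling argument of Clarkson and Shor (1989). The gain from $n$ to $n\log n$, and the moment matching that shows it to be optimal, come from work on the support size of discrete distributions (Valiant and Valiant, 2011; Orlitsky, Suresh and Wu, 2016; Wu and Yang, 2019).

## 2 The estimators and their geometric meaning

The proofs require weighted points. Let $Y$ be a finite set of pairs $(y,w)$ with $y\in B(0,1)$ and $w\ge0$. The *power* of $(y,w)$ at $x$ is $\frac12\|x-y\|^2+w$. Let $u(x)$ be the smallest power at $x$.

The convex hull $\sigma(x)$ of the points attaining this minimum is a face of the weighted Delaunay subdivision. The closure of $\{x:\sigma(x)=\sigma\}$ is the dual Voronoi face $\sigma^*$. It is a polyhedron orthogonal to $\sigma$, of dimension $d-\dim\sigma$. The sample itself is always given zero weights.

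Put $u_0=R^2/8$. Fix a smooth function $W$ on $[0,\infty)$ that vanishes on $[u_0,\infty)$, and set

$$M_0=W(0),\qquad M_j=j\int_0^\infty W(r^2/2)\,r^{j-1}dr\quad(j\ge1).$$

We require

$$M_j=0\ \text{ for }j<d-k,\qquad M_{d-k}=1/\omega_{d-k}. \tag{5}$$

Such kernels exist because the functionals $M_j$ are linearly independent.

**Definition 1.** *The Delaunay statistic of order $k$ is*

$$H_k(Y)=\sum_{\dim\sigma=k}|\sigma|\int_{\sigma^*}W(u(x))\,dx,\qquad H_k(\emptyset)=0.$$

For $k=0$ the same formula gives $\int W(d(x,\mathcal X_n)^2/2)\,dx$, a weighted integral of $V_n$. With a suitable non-smooth kernel, this is the least squares estimator of Cuevas and Pateiro-López. For $k=d$ it adds the volumes of the Delaunay simplices, weighted according to their circumradii. The next lemma shows that polynomial volume governs the whole family.

**Lemma 1.** *The statistic $H_k$ is bounded by $C$ and is continuous in the weights. If $\operatorname{reach}(S)\ge R$ and finite sets $Y_n\subset S\subset B(0,1)$, with zero weights, satisfy $d_H(Y_n,S)\to0$, then $H_k(Y_n)\to\Phi_k(S)$.*

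*Proof.* The function $\psi(x)=\frac12\|x\|^2-u(x)$ is convex and 1-Lipschitz, with subdifferential $\partial\psi(x)=\sigma(x)$. For $s>0$, let $p_s(v)$ be the unique $x$ such that $v\in x+s\,\partial\psi(x)$. It is the minimizer of $\psi(x)+\|x-v\|^2/(2s)$. The orthogonal sums $\sigma^*+s\sigma$ tile $\mathbb R^d$, so, with the same $W$ in every term,

$$J(s):=\int W\big(u(p_s(v))\big)\,dv=\sum_{i=0}^d s^iH_i(Y). \tag{6}$$

The integrand vanishes outside $B(0,2+s)$. Applying (6) to $|W|$ gives the bound. If $u$ converges locally uniformly, then $p_s$ converges pointwise, so $J(s)$ converges for every $s$, and so do its coefficients. This proves continuity.

It remains to compute $J$ for $u=d(\cdot,S)^2/2$. If $d(x,S)<R$, then

$$x+s\xi(x)=(1+s)v',\qquad v'=\xi(x)+\frac{x-\xi(x)}{1+s}.$$

The map $x\mapsto v'$ is a bijection from $\{d(\cdot,S)<R\}$ onto $\{d(\cdot,S)<R/(1+s)\}$, and it divides the distance to $S$ by $1+s$. Hence (1) gives

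$$J(s)=(1+s)^d\int W\Big(\tfrac12(1+s)^2d(v',S)^2\Big)dv'=\sum_{j=0}^d M_j\,\omega_j\Phi_{d-j}(S)\,(1+s)^{d-j}.$$

By (5), the coefficient of $s^k$ is $\Phi_k(S)$. □

## 3 Convergence rates

### 3.1 Auxiliary results

We first compute the effect of adding one point to $Y$. The formula involves only faces of dimensions $k-1$ and $k$. This is why $H_k$ is less sensitive than $V_n$ to the corners of $S$.

Call $Y$ *generic* if no affinely dependent family of its points has equal powers at a common $x$. All Delaunay faces are then simplices, and the subdivision is locally constant as a function of the weights. Independent weights with a continuous distribution are generic almost surely. If $Y$ is generic, so is $Y\cup\{(y_0,w)\}$ for all but finitely many $w$.

For $\mathbf y=(y_0,w_0)$, write $\Delta(Y,\mathbf y)=H_k(Y\cup\{\mathbf y\})-H_k(Y)$.

**Lemma 2.** *If $Y$ is generic, then*

$$\Delta(Y,\mathbf y)=\sum_{m=k-1}^{k}\int_{w_0}^\infty\sum_{\substack{\dim\sigma=m\\ \sigma\ni y_0}}|\sigma|\int_{\sigma^*}g_m\,dx\,dw. \tag{7}$$

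*Here $\sigma,\sigma^*$ and $u$ refer to $Y\cup\{(y_0,w)\}$, the notation $\sigma\ni y_0$ means that the new point is a vertex of $\sigma$, and*

$$g_k=-W'(u),\qquad g_{k-1}=\frac1k\Big[(d-k+1)W'(u)+d(x,\operatorname{aff}\sigma)^2\,W''(u)\Big].$$

*In particular, $|g_m|\le C\,\mathbb I_{\{u\le u_0\}}$.*

*Proof.* Consider a generic value of $w$, and denote derivatives in $w$ by dots. For a simplex $\sigma$, let $x_\sigma\in\operatorname{aff}\sigma$ be the point at which its vertices have equal powers, and let $u_\sigma$ be the common value. Then $\sigma^*=x_\sigma+N_\sigma$, where $N_\sigma$ is a polyhedron in the orthogonal complement of $\sigma$, and $u(x_\sigma+v)=u_\sigma+\|v\|^2/2$ on it.

The facets of $N_\sigma$ correspond to the simplices $\rho\supset\sigma$ with one more vertex. The outer normal of such a facet does not depend on $w$. Its support number $h_{\rho\sigma}$ is the signed distance from $x_\rho$ to $\operatorname{aff}\sigma$, counted positive on the side of $\rho$. Therefore

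$$\frac{d}{dw}\int_{\sigma^*}W(u)=\dot u_\sigma\int_{\sigma^*}W'(u)+\sum_{\rho\supset\sigma}\dot h_{\rho\sigma}\int_{\rho^*}W(u).$$

For a $(k+1)$-simplex $\rho$, the sum $\sum_{\sigma\subset\rho}|\sigma|h_{\rho\sigma}$ over its facets equals $(k+1)|\rho|$, which does not depend on $w$. So the last terms cancel when we multiply by $|\sigma|$ and sum over the $k$-simplices.

If $y_0$ is not a vertex of $\sigma$, then $\dot u_\sigma=0$. Otherwise let $b_0,\dots,b_k$ be the barycentric coordinates of $x_\sigma$. Differentiating $u_\sigma=\frac12\|x_\sigma-y_i\|^2+w_i$ and averaging with the coefficients $b_i$ gives $\dot u_\sigma=b_0$. Also, $b_i|\sigma|=|\tau|h_{\sigma\tau}/k$, where $\tau$ is the facet opposite $y_i$. Thus

$$\dot H_k=\sum_{\sigma\ni y_0}\Big(|\sigma|-\frac1k\sum_{\tau\subset\sigma,\ \tau\ni y_0}|\tau|h_{\sigma\tau}\Big)\int_{\sigma^*}W'(u).$$

The divergence theorem for the field $W'(u)v$ on $N_\tau$ gives

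$$\sum_{\sigma\supset\tau}h_{\sigma\tau}\int_{\sigma^*}W'(u)=\int_{\tau^*}\big[(d-k+1)W'(u)+\|v\|^2W''(u)\big].$$

Finally, $H_k$ is continuous in $w$ and equals $H_k(Y)$ for $w\ge u_0$. Integrating in $w$ proves (7). The bound on $g_m$ follows from $\|v\|^2\le2u$. □

For the rest of this subsection, fix $P\in\mathcal P$, $\eta\in(0,1)$ and $m\in\{k-1,k\}$. Let $Q$ be the product of $P$ and the uniform distribution on $[0,\eta]$. The random weights only serve to break ties, and $\eta$ will tend to zero. Put

$$\Gamma(x,u)=\{(y,w):\tfrac12\|x-y\|^2+w<u\}.$$

Call $(x,u)$ *admissible* if $\frac12d(x,S)^2\le u\le u_0$. Its *depth* is $T=u-\frac12d(x,S)^2$. With $\xi=\xi(x)$, define the excess $e(y)=\frac12\|x-y\|^2-\frac12d(x,S)^2$. Since $d(x,S)\le R/2$, inequality (2) gives

$$e(y)\ge\tfrac14\|y-\xi\|^2,\qquad y\in S. \tag{8}$$

We study the sets $\Gamma(x,u)$ with $x$ in a fixed $m$-flat $E$ that meets $B(0,2)$. Move the origin to its projection on $E$. Let $\pi$ be the orthogonal projection onto $E$, and $B_E$ the unit ball of $E$. Then $\pi(S)\subset B_E$, and every admissible $x\in E$ has $\|x\|\le2$. For $z\in E$ define

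$$f(z)=\min_\nu\Big\{\int\tfrac12\|y\|^2d\nu+3\|z-z_\nu\|\Big\},\qquad \ell_{x,u}(z)=\langle x,z\rangle+u-\tfrac12\|x\|^2,$$

where $\nu$ ranges over probability measures on $S$ and $z_\nu=\int\pi y\,d\nu$. The function $f$ is convex and 3-Lipschitz. Expanding $\|x-y\|^2$ shows that, for admissible $(x,u)$ with $x\in E$,

$$\ell_{x,u}(z)-f(z)\le\max_\nu\Big\{T-\int e\,d\nu-\|z-z_\nu\|\Big\}\le T. \tag{9}$$

**Lemma 3.** *Let $(x,u)$ be admissible, with $x\in E$ and $T\ge8\eta$, and let $Z=\{z\in E:f(z)\le\ell_{x,u}(z)\}$. Then $Q(\Gamma(x,u))\ge c\,T^{D-m}|Z|$.*

*Proof.* Let $z\in Z$. By (9), some $\nu$ satisfies $\int e\,d\nu\le T$ and $\|z-z_\nu\|\le T$. For a small constant $\kappa>0$, let $\nu'$ be the mixture giving weight $1-\kappa$ to the point $\xi$ and weight $\kappa$ to $\nu$. Let $\bar y$ be its mean.

By (8), $\int\|y-\xi\|^2d\nu'\le4\kappa T$. In particular $d(\bar y,S)<R$, and $\xi'=\xi(\bar y)$ is defined. Since $\|\bar y-\xi'\|\le\|\bar y-\xi\|$, we also have $\int\|y-\xi'\|^2d\nu'\le4\kappa T$. Integrating (2), applied at $\bar y$, against $\nu'$ gives

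$$\|\bar y-\xi'\|\le2\kappa T/R.$$

By convexity $e(\bar y)\le\kappa T$, and $e$ is Lipschitz on bounded sets. For $\kappa$ small enough, therefore, $e(\xi')\le T/2$ and $\pi\xi'$ lies within $T$ of $(1-\kappa)\pi\xi+\kappa z$.

Thus a translate of $\kappa Z$ lies within distance $T$ of $\pi(S')$, where $S'=\{y\in S:e(y)\le T/2\}$. A maximal $T$-separated subset of $\pi(S')$ then has at least $c|Z|T^{-m}$ points. Choose a preimage of each in $S'$. The balls of radius $cT$ around these preimages are disjoint and contained in $\{e\le3T/4\}$. Each has mass at least $\delta(cT)^D$. The result follows because $\{e\le3T/4\}\times[0,\eta]\subset\Gamma(x,u)$. □

Define the *wet part* $\mathcal W_E(p)$ as the set of $(z,\zeta)\in B_E\times\mathbb R$ such that $\zeta\ge f(z)$ and $\zeta=\ell_{x,u}(z)$ for some admissible $(x,u)$ with $x\in E$ and $Q(\Gamma(x,u))\le p$.

**Lemma 4.** *For $0<p\le1$, we have $|\mathcal W_E(p)|\le C(p^\alpha+\eta)$.*

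*Proof.* Put $t=\zeta-f(z)$. By (9), $0\le t\le T\le1$. The points with $t<8\eta$ contribute at most $C\eta$, so fix $t\ge8\eta$. Since $D\ge m$, Lemma 3 gives

$$p\ge c\,t^{D-m}|Z|. \tag{10}$$

If $m=0$, then $k=1$ and $|Z|=1$, so $t\le Cp^{1/D}=Cp^\alpha$, as required.

Suppose $m\ge1$. Let $v_1,\dots,v_m$ be an orthonormal basis of $E$, and let $h>0$. Assume that

$$f(z+hv_i)+f(z-hv_i)-2f(z)\le2t\quad\text{for all }i. \tag{11}$$

By convexity, the same inequality holds with $hv_i$ replaced by any $v\in\operatorname{conv}\{\pm hv_i\}$. As $\ell_{x,u}(z)=f(z)+t$, one of the points $z\pm v$ belongs to $Z$. Hence $|Z|\ge ch^m$. This contradicts (10) if $h^m=Cp\,t^{m-D}$ with $C$ large. For that $h$, condition (11) must therefore fail whenever $(z,f(z)+t)\in\mathcal W_E(p)$.

The second difference in (11) is non-negative. Its integral along any line in direction $v_i$ is at most $6h^2$, since $f$ is convex and 3-Lipschitz. By Markov's inequality, (11) fails on a subset of $B_E$ of volume at most

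$$C\min\{1,h^2/t\}\le C\min\big\{1,(p\,t^{-(D-m/2)})^{2/m}\big\}\le C\min\big\{1,(p\,t^{-1/\alpha})^{2/k}\big\}.$$

Here we used $t\le1$, $D-m/2\le1/\alpha$ and $m\le k$. Since $2/(k\alpha)=(2D-k+1)/k>1$, the integral of the last bound over $t>0$ is $Cp^\alpha$. □

We can now bound the terms of (7). With the conventions of Lemma 2, put

$$A_m(Y,\mathbf y;p)=\int_{w_0}^\infty\sum_{\substack{\dim\sigma=m\\ \sigma\ni y_0}}|\sigma|\,\big|\{x\in\sigma^*:u(x)\le u_0,\ Q(\Gamma(x,u(x)))\le p\}\big|\,dw.$$

**Lemma 5.** *Let $Y\subset S\times[0,\eta]$ be generic.*

*(a) $\sum_{\mathbf y\in Y}A_m(Y\setminus\{\mathbf y\},\mathbf y;p)\le C(p^\alpha+\eta)$ for $0<p\le1$.*

*(b) If the points of $Y$ are within Hausdorff distance $\varepsilon\in[\eta,1]$ of $S$, then $|\Delta(Y,\mathbf y)|\le C\varepsilon^{(k+1)/2}$ for every $\mathbf y\in S\times[0,\eta]$.*

*Proof.* Let $dE$ be the motion-invariant measure on $m$-flats. For an $m$-simplex $\sigma$ and a function $g\ge0$,

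$$|\sigma|\int_{\sigma^*}g=c_{d,m}\int_{E\cap\sigma^*\ne\emptyset}|\pi\sigma|\;g(E\cap\sigma^*)\,dE. \tag{12}$$

Indeed, for a fixed direction of $E$, both the projection of $\sigma$ and the integration over translates of $E$ contribute the cosine of the angle between $E$ and $\sigma$. The average of the squared cosine does not depend on $\sigma$. Only flats meeting $B(0,2)$ matter below, and they have finite total measure.

Fix such a flat $E$, with the origin placed as above. Lift $(y,w)$ to $(\pi y,\frac12\|y\|^2+w)\in E\times\mathbb R$. Let $K(Y)$ be the set of points on or above the convex hull of the lifted points. If $x\in E\cap\sigma^*$, then the lifted vertices of $\sigma$ lie on the graph of $\ell_{x,u(x)}$, and all other lifted points lie on or above it. For almost all $(E,w)$, the simplices occurring in (12) thus give distinct lower facets of $K(Y\cup\{(y_0,w)\})$.

Let $F_w(z)$ be the lower boundary of this last set. It is the value of a linear programme, and it is non-decreasing and piecewise linear in $w$. For $z$ inside $\pi\sigma$, with $\sigma\ni y_0$, its derivative in $w$ is the barycentric coordinate of $z$ at $\pi y_0$. That coordinate has integral $|\pi\sigma|/(m+1)$ over $\pi\sigma$.

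The change of variables $\zeta=F_w(z)$ now shows that the contribution of $E$ to $A_m(Y,\mathbf y;p)$ is a constant times the volume swept out by the facets being counted. Up to a null set, the swept region lies in

$$\mathcal W_E(p)\cap\big(K(Y\cup\{\mathbf y\})\setminus K(Y)\big). \tag{13}$$

(a) A point of $K(Y)$ lies on or above a convex combination of at most $m+1$ lifted points. Hence it belongs to $K(Y)\setminus K(Y\setminus\{\mathbf y\})$ for at most $m+1$ choices of $\mathbf y$. Apply (13) with $Y\setminus\{\mathbf y\}$ in place of $Y$, sum over $\mathbf y$, and use Lemma 4.

(b) Every pair $(x,u(x))$ being counted satisfies $u(x)\le\frac12(d(x,S)+\varepsilon)^2+\eta$, so its depth is at most $C\varepsilon$. By (8), the corresponding simplex has diameter at most $C\sqrt\varepsilon$. By (9), the swept region lies in

$$\{(z,\zeta):\|z-\pi y_0\|\le C\sqrt\varepsilon,\ 0\le\zeta-f(z)\le C\varepsilon\}.$$

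Thus $A_m(Y,\mathbf y;1)\le C\varepsilon^{1+m/2}$, and Lemma 2 completes the proof. □

Let $Y_\lambda$ be a Poisson process with intensity $\lambda Q$, and put $G_\eta(\lambda)=EH_k(Y_\lambda)$. We use the Mecke formula and the Poincaré inequality for Poisson processes; see Last and Penrose (2017, Chs. 4 and 18).

**Proposition 1.** *There are signed measures $\nu_k,\nu_{k+1}$ on $[0,1]$, not depending on $\lambda$, such that*

$$\lambda G_\eta'(\lambda)=\sum_{l=k}^{k+1}\lambda^l\int e^{-\lambda p}\,\nu_l(dp),\qquad|\nu_l|([0,p])\le Cp^l(p^\alpha+\eta). \tag{14}$$

*Moreover,*

$$\lambda\int E|\Delta(Y_\lambda,\mathbf y)|\,Q(d\mathbf y)\le C(\lambda^{-\alpha}+\eta). \tag{15}$$

*Proof.* Consider configurations made of the following: weighted points $\mathbf y,\mathbf y_1,\dots,\mathbf y_m$ spanning an $m$-simplex $\sigma$; a number $w\ge w_0$; and a point $x$ at which $(y_0,w),\mathbf y_1,\dots,\mathbf y_m$ have a common power $u\le u_0$. Give these configurations the measure $(|\sigma|/m!)\,dx\,dw\,dQ^{m+1}$. Let $\bar\nu_{m+1}$ be its image under the map to $Q(\Gamma(x,u))$.

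The point $x$ belongs to $\sigma^*$ exactly when no other point of the process lies in $\Gamma(x,u)$. Two applications of the Mecke formula therefore give

$$\lambda^{m+1}\int_{[0,p]}e^{-\lambda p'}\bar\nu_{m+1}(dp')=\lambda\int EA_m(Y_\lambda,\mathbf y;p)\,Q(d\mathbf y)=E\sum_{\mathbf y\in Y_\lambda}A_m(Y_\lambda\setminus\{\mathbf y\},\mathbf y;p).$$

Take $\lambda=1/p$ and apply Lemma 5(a). This gives $\bar\nu_l([0,p])\le Cp^l(p^\alpha+\eta)$ for $l=m+1$. Integration by parts then bounds $\lambda^l\int e^{-\lambda p}\bar\nu_l(dp)$ by $C(\lambda^{-\alpha}+\eta)$, which proves (15).

Differentiating the Poisson series gives $G_\eta'(\lambda)=\int E\Delta(Y_\lambda,\mathbf y)\,Q(d\mathbf y)$. Insert (7), and define $\nu_{m+1}$ as $\bar\nu_{m+1}$ with the additional factor $g_m$. This proves (14). □

### 3.2 Upper bounds

The first estimator requires only the knowledge of $R$.

**Theorem 1.** *(a) If $P$ is any distribution whose support $S\subset B(0,1)$ has reach at least $R$, then $H_k(\mathcal X_n)\to\Phi_k(S)$ almost surely.*

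*(b) For $1\le k\le\min(d,D)$,*

$$\sup_{P\in\mathcal P}E|H_k(\mathcal X_n)-\Phi_k(S)|\le Cn^{-2/(2D-k+1)}.$$

*Proof.* Part (a) follows from Lemma 1, since $d_H(\mathcal X_n,S)\to0$ almost surely.

For (b), put $\pi_\lambda(i)=e^{-\lambda}\lambda^i/i!$ and $a_i=E|H_k(\mathcal X_{i+1})-H_k(\mathcal X_i)|$. Let $\eta\to0$ in (15). By Lemma 1 and bounded convergence,

$$\lambda\sum_{i\ge0}\pi_\lambda(i)\,a_i\le C\lambda^{-\alpha}. \tag{16}$$

For $i\ge n$ we have $\int_{n/2}^\infty\pi_\lambda(i)\,d\lambda=\sum_{j\le i}\pi_{n/2}(j)\ge1/2$. Hence, by (a),

$$E|H_k(\mathcal X_n)-\Phi_k(S)|\le\sum_{i\ge n}a_i\le C\int_{n/2}^\infty\lambda^{-1-\alpha}d\lambda\le Cn^{-\alpha}.\qquad\square$$

For $k\ge2$ the bound in (b) can be improved by combining different sample sizes. Let $T_N$ be the Chebyshev polynomial of degree $N$, let $r=k+3$, and define

$$K_N(v)=\frac{1-T_N(2v-1)}{2N^2(1-v)},\qquad q(v)=vK_N(v)^r=\sum_{i=1}^{rN}c_iv^i.$$

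With $2v-1=\cos\theta$, we have $K_N(v)=\sin^2(N\theta/2)/(N^2\sin^2(\theta/2))$. Thus $K_N$ is a polynomial and $\sum_ic_i=q(1)=1$. Put $\lambda_n=n/(2rN)$ and

$$\tilde\Phi_k=\sum_{i=1}^{rN}c_i\sum_{j=0}^n\pi_{i\lambda_n}(j)\,H_k(\mathcal X_j).$$

**Theorem 2.** *Let $2\le k\le\min(d,D)$ and $N=\lceil\varepsilon_0\log n\rceil$, where $\varepsilon_0=\varepsilon_0(d,D)>0$ is sufficiently small. Then, for $n\ge2$,*

$$\sup_{P\in\mathcal P}E|\tilde\Phi_k-\Phi_k(S)|\le C(n\log n)^{-2/(2D-k+1)}.$$

*Proof.* We may assume that $n$ is large.

*Step 1: the polynomial.* By Bernstein's growth estimate, a polynomial of degree $j$ that is bounded by 1 on $[0,1]$ is bounded by $\exp(Cj\sqrt a)$ at complex points within distance $a\le1$ of that interval. Applied to $q$ on the unit circle, this gives $\sum_i|c_i|\le C_1^N$, with $C_1$ depending only on $k$.

Both $K_N(v)$ and $N^2(1-v)K_N(v)$ are bounded by 1 on $[0,1]$. Within distance $CN^{-2}$ of the interval we therefore have

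$$|K_N(v)|\le C\min\{1,(N^2|1-v|)^{-1}\}.$$

Let $\varphi(x)=q(e^{-x})$. For $x\ge0$ and complex $|z|\le N^{-2}$, it follows that

$$|\varphi(x+z)|\le Ce^{-x}\big(1+N^2\min\{x,1\}\big)^{-r}\le C(1+N^2x)^{-r}.$$

Cauchy's formula gives

$$|\varphi^{(l)}(x)|\le CN^{2l}(1+N^2x)^{-r},\qquad l=k,k+1. \tag{17}$$

*Step 2: the bias.* By (14) and (17),

$$\Big|\lambda\frac{d}{d\lambda}\sum_ic_iG_\eta(i\lambda)\Big|=\Big|\sum_{l}(-\lambda)^l\int\varphi^{(l)}(\lambda p)\,\nu_l(dp)\Big|\le C\sum_l(\lambda N^2)^l\int\frac{|\nu_l|(dp)}{(1+\lambda N^2p)^r}.$$

Since $r>l+\alpha$, the right side is at most $C((\lambda N^2)^{-\alpha}+\eta)$.

Let $G_0(\lambda)=EH_k(\mathcal X_M)$, where $M$ is Poisson with mean $\lambda$ and independent of the observations. Divide the last bound by $\lambda$ and integrate over $[\lambda_n,\Lambda]$. Let first $\eta\to0$ and then $\Lambda\to\infty$. Lemma 1 gives $G_\eta\to G_0$ and $G_0(\infty)=\Phi_k(S)$. Hence

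$$\Big|\sum_ic_iG_0(i\lambda_n)-\Phi_k(S)\Big|\le C(\lambda_nN^2)^{-\alpha}\le C(nN)^{-\alpha}. \tag{18}$$

*Step 3: the random error.* For large $\lambda$, put $\varepsilon=(\log^2\lambda/\lambda)^{1/D}$. By (3), the set $S$ has an $\varepsilon/2$-net of at most $C\varepsilon^{-D}$ points. So the probability that $\mathcal X_M$ is not within Hausdorff distance $\varepsilon$ of $S$ is at most $C\lambda e^{-c\log^2\lambda}$.

By continuity, Lemma 5(b) also holds for zero weights. The Poincaré inequality, (16) and the boundedness of $H_k$ now give

$$\operatorname{Var}H_k(\mathcal X_M)\le\lambda\int E\Delta(\mathcal X_M,y)^2P(dy)\le C\varepsilon^{(k+1)/2}\lambda^{-\alpha}+C\lambda^2e^{-c\log^2\lambda}.$$

Since $D\ge k\ge2$,

$$\frac{k+1}{2D}-\alpha=\frac{(k-1)(2D-k-1)}{2D(2D-k+1)}>0.$$

The variance is therefore at most $C\lambda^{-2\alpha-2\gamma}$ for some $\gamma=\gamma(D,k)>0$.

For $\lambda=i\lambda_n\le n/2$, the inner sum in the definition of $\tilde\Phi_k$ is the conditional expectation of $H_k(\mathcal X_M)\mathbb I_{\{M\le n\}}$ given the sample. The event $M>n$ has probability at most $e^{-cn}$. Consequently

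$$E\Big|\tilde\Phi_k-\sum_ic_iG_0(i\lambda_n)\Big|\le C\,C_1^N\big(\lambda_n^{-\alpha-\gamma}+e^{-cn}\big)\le Cn^{-\alpha-\gamma/2}$$

if $\varepsilon_0$ is small enough. Together with (18), this proves the theorem. □

### 3.3 Lower bounds

The least favourable sets for $\Phi_k$ have a sharp curved ridge of dimension $k-1$.

**Theorem 3.** *Let $1\le k\le\min(d,D)$ and $\delta\le\delta_0(d,D)$, where $\delta_0>0$ is sufficiently small. For all large $n$, every estimator $\hat\Phi$ satisfies*

$$\sup_{P\in\mathcal P}E|\hat\Phi-\Phi_k(S)|\ge\begin{cases}c\,(n\log n)^{-2/(2D-k+1)},&k\ge2,\\ c\,n^{-1/D},&k=1.\end{cases}$$

*This remains true if $S$ is required to be convex and, when $D\ge d$, if $P$ is also required to be absolutely continuous.*

*Proof. Step 1: the sets.* Let $s=\min(d,\lfloor D\rfloor)\ge k$. We work in $\mathbb R^s\subset\mathbb R^d$, which does not change the intrinsic volumes. Put

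$$K=\{(y,z)\in\mathbb R^k\times\mathbb R^{s-k}:\|y\|+\|z\|\le1\}.$$

For a unit vector $a\in\mathbb R^k$ and small $t>0$, let $K_a=K\cap\{\langle y,a\rangle>1-t\}$. This cap has $s$-dimensional volume of order $t^{s-(k-1)/2}$, and its points satisfy $\|y-a\|^2\le2t$. We can therefore choose $J\asymp t^{-(k-1)/2}$ caps $K_1,\dots,K_J$ with disjoint closures. For $k=1$ take $J=1$.

For $I\subset\{1,\dots,J\}$, the set $S_I=K\setminus\bigcup_{i\notin I}K_i$ is convex and contains $(1-t)K$. By symmetry and the additivity of intrinsic volumes,

$$\Phi_k(S_I)=\Phi_k(S_\emptyset)+g\,\#I,\qquad g=\Phi_k(K)-\Phi_k(K\setminus K_a).$$

By Kubota's formula (Schneider, 2014, Ch. 5), $\Phi_k$ of a convex set is proportional to the mean volume of its $k$-dimensional projections. Up to bounded Jacobians, a set of projections of positive measure is represented by the maps $(y,z)\mapsto y+Az$ with $\|A\|\le1/2$. Such a map sends $K$ onto the unit ball of $\mathbb R^k$. On $K\setminus K_a$ it satisfies

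$$\langle y+Az,a\rangle\le\langle y,a\rangle+\tfrac12(1-\|y\|)\le1-t/2.$$

These projections lose a cap of depth $t/2$, and no projection gains volume. Hence

$$g\ge ct^{(k+1)/2},\qquad Jg\ge ct. \tag{19}$$

*Step 2: the distributions.* Let $N=\lceil2\log n\rceil$ and $U_1,\dots,U_J\in\{0\}\cup[1,4N^2]$. Consider the measure $\mu_U$ on $\mathbb R^s$ with density 1 on $S_\emptyset$ and density $U_it^{D-s}$ on $K_i$. Its support is $S_I$, with $I=\{i:U_i>0\}$. The mass of $K_i$ is $U_ip_0$, where $p_0\asymp t^{1/\alpha}$. Our choices of $t$ will be polynomially small in $n$, so the total mass stays between two positive constants. Let $P_U$ be the normalized measure.

We check (3). Each $S_I$ is convex and contains $K/2$, so a ball of radius $\rho\le1$ centred in $S_I$ meets it in volume at least $c\rho^s$. If $\rho\le2t$, the ball thus has mass at least $ct^{D-s}\rho^s\ge c\rho^D$. If $\rho>2t$, it contains a ball of radius $\rho/2$ centred in $S_\emptyset$, and so has mass at least $c\rho^s\ge c\rho^D$. These constants depend only on $d$ and $D$. Therefore $P_U\in\mathcal P$ when $\delta\le\delta_0$.

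If $k=1$, take $p_0=c/n$ and compare $U_1=0$ with $U_1=1$. For small $c$, the two sample distributions are at total variation distance at most $1/2$. By (19), the targets differ by at least $cn^{-1/D}$. This proves the case $k=1$.

*Step 3: matching moments.* Let $k\ge2$. Suppose a polynomial of degree at most $N$ is bounded by $a$ on $[1,4N^2]$, and let $b$ be its maximum modulus on $[0,4N^2]$. Markov's polynomial inequality bounds its derivative there by $b/2$, so $b\le a+b/2$, that is, $b\le2a$. On $\{0\}\cup[1,4N^2]$, the indicator of $\{0\}$ is therefore at uniform distance at least $1/3$ from these polynomials.

By the Hahn–Banach and Riesz theorems, there are two probability measures on this set with the same first $N$ moments, whose masses at 0 differ by at least $2/3$. We obtain two priors by drawing the $U_i$ independently from one or from the other.

Suppose we observe a Poisson process with intensity $\lambda\mu_U$, where $\lambda=2n/|K/2|$. Only the counts in the caps are informative, and they are independent under each prior. Choose $t$ so that $p_0=c/(nN)$, with $c$ small enough that

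$$\Lambda:=4N^2\lambda p_0\le N/(2e^2).$$

Expand the Poisson probabilities $e^{-x}x^j/j!$ in powers of $x=\lambda p_0U_i\le\Lambda$. The terms of degree at most $N$ have equal expectations under the two priors. So the two distributions of one count are at total variation distance at most

$$\sum_{j>N}\frac{(2\Lambda)^j}{j!}\le\sum_{j>N}e^{-j}\le n^{-2}.$$

Now $t\asymp(n\log n)^{-\alpha}$, so $J\to\infty$ and $J=o(n)$. The total variation distance between the two laws of the process thus tends to zero.

On the other hand, the prior means of $\Phi_k(S_I)$ differ by at least $2Jg/3$, and its prior standard deviations are at most $g\sqrt J$. With probability tending to one the process has at least $n$ points, and $n$ of them chosen at random form an iid sample from $P_U$. An estimator with maximal mean absolute error below $Jg/100$ would then, by Markov's inequality, distinguish the priors with each error probability below $1/4$. This is impossible for large $n$. The result follows from (19). □

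## 4 Discussion

Result (4) shows that the coefficients of the volume polynomial are not equally hard to estimate. The empirical volume function reacts to a gap in the sample near any part of the boundary, including a vertex, where gaps have size $n^{-1/D}$. By Lemma 2, the statistic $H_k$ weights each gap by the volumes of Delaunay faces of dimension at least $k-1$. Gaps near a ridge of dimension $k-1$ then determine the rate. Polynomial volume remains essential, since it identifies the limit in Lemma 1.

The statistic $H_k(\mathcal X_n)$ keeps two attractive features of the original method. It has no smoothing parameter, and it is consistent for every sampling distribution on a set of reach at least $R$. It attains the optimal exponent without knowledge of $D$ or $\delta$. The extrapolation in Theorem 2 gains only a logarithmic factor and uses large coefficients, so its interest is mainly theoretical.

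Our results have definite limits. The lower bound for $k\ge2$ uses non-uniform distributions with no fixed upper bound on the density, so it does not apply when the sample is known to be uniform. The upper bounds use positive reach through (2), and do not cover sets with polynomial volume and zero reach, such as polygons with reentrant corners. We have not studied limit distributions.
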